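# Asymptotic Convergence of the SVM$^{light}$ Decomposition Method With Indefinite Kernels: Sharp Conditions and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem for SVM$^{light}$ with working sets of size $q$ assumes that all principal submatrices of the kernel matrix of order $q$ are positive definite. Lin removed this assumption for $q=2$ and positive semidefinite kernels, and asked about larger $q$. We study the question for arbitrary symmetric kernel matrices.

For every even $q\ge 6$ some assumption is necessary. We construct a problem, realizable with the sigmoid kernel, on which the method never meets a small stopping tolerance and has no stationary limit point. The run starts at zero, with the initial ties broken by index, and every sub-problem has exactly one stationary point.

Two weaker assumptions suffice. If the sub-problems actually met are convex and are solved exactly, the optimality violation tends to zero. If sub-problems are solved by local descent with sufficient decrease, every limit point is stationary, provided that the principal submatrices of order $q/2$ are positive definite or those of order $q/2+1$ are positive semidefinite. For $q\ge6$ neither order can be lowered.

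## I. Introduction

A support vector machine (SVM) with labels $y\in\{1,-1\}^l$, both of which occur, and a symmetric kernel matrix $K$ is trained by solving

$$
\min_\alpha\ f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha,\qquad 0\le\alpha_i\le C,\qquad y^T\alpha=0. \tag{1}
$$

Here $Q_{ij}=y_iy_jK_{ij}$, and $e$ denotes an all-ones vector of any length. We do not assume that $K$ is positive semidefinite, and for the sigmoid kernel it often is not [6]. The goal is then a Karush-Kuhn-Tucker (KKT) point.

We work with $z_i=y_i\alpha_i$. The constraints become $a_i\le z_i\le b_i$ and $e^Tz=0$, and the gradient becomes $g=Kz-y$. Corresponding principal submatrices of $K$ and $Q$ have the same eigenvalues. An index is a *donor* if $z_i>a_i$, a *receiver* if $z_i<b_i$, and *free* if it is both. A number $\lambda$ is a *multiplier* of $z$ on an index set $B$ if

$$
g_i>\lambda\ \Rightarrow\ z_i=a_i,\qquad g_i<\lambda\ \Rightarrow\ z_i=b_i\qquad(i\in B). \tag{2}
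$$

A feasible $z$ is a KKT point if it has a multiplier on the set of all indices. Equivalently, $z$ minimizes the linear function with coefficients $g$ over the feasible set. This holds exactly when the *violation*

$$
\Delta(z)=\max_{i\text{ donor}}g_i-\min_{j\text{ receiver}}g_j
$$

is nonpositive. Implementations stop when $\Delta$ falls below a tolerance.

Let $q=2m$. At each iteration SVM$^{light}$ [2] selects the set $P$ of the $m$ donors with the largest $g_i$, and the set $N$ of the $m$ remaining receivers with the smallest $g_i$. It then solves the sub-problem in which the variables outside the working set $B=P\cup N$ are fixed. Our positive results use only that $P$ and $N$ are disjoint sets of donors and receivers with $1\le|P|=|N|\le m$, and that

$$
g_i\le\min_Pg\ \text{ for every donor }i\notin B,\qquad g_i\ge\max_Ng\ \text{ for every receiver }i\notin B. \tag{3}
$$

This allows any tie-breaking, and it allows fewer than $m$ pairs.

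For positive semidefinite $Q$, Lin [4] proved that every limit point is optimal provided that

$$
Q_{II}\text{ is positive definite whenever }|I|\le q. \tag{4}
$$

In [5] he showed that (4) is superfluous for $q=2$, and posed its removal for larger working sets as the next problem. Also for $q=2$, Keerthi and Gilbert [3] proved finite termination, and indefinite kernels were treated in [6] and [1]. For larger $q$, Palagi and Sciandrone [7] avoid (4) by adding a proximal term to the sub-problems. Takahashi and Nishi [10] obtain finite termination on convex problems under relaxed optimality conditions. We know of no earlier work that decides what the unmodified method needs when $q>2$ and $K$ is indefinite.

We prove three results.

1. If the sub-problems that occur are convex and are solved exactly, then $\Delta(z^k)\to0$ (Theorem II.3). They may be singular, any minimizer may be used, and nothing is assumed about the rest of $K$.
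2. If sub-problems are solved by local descent with sufficient decrease, then (4) is needed only for $|I|\le q/2$. Semidefiniteness for $|I|\le q/2+1$ is also enough. In both cases every limit point is a KKT point (Theorem II.4).
3. For every even $q\ge6$ the method can fail, whichever solver computes KKT points of the sub-problems (Theorem II.6). The example shows that both orders in the second result are exact.

Following several iterations after a convergent subsequence, and counting changes at the bounds, is the technique of [4]. The obstruction caused by short truncated steps is classical [11]; see [9] for its role in two-variable methods. Our example moves around six vertices of a cube, as does Powell's example for cyclic coordinate search [8]. Here, however, the objective is quadratic and the blocks are chosen greedily. In particular, every working set contains a maximal violating pair.

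## II. Main Results

The method stops if it reaches a KKT point, so we consider infinite sequences $\{z^k\}$. In all cases below $f(z^k)$ is nonincreasing, with a limit $f_\infty$.

### A. Limits of consecutive iterations

Take any infinite set of iteration numbers $k$. By a diagonal argument it has a subsequence along which, for every integer $t$,

- $z^{k+t}$ converges to a point $X_t$, and
- the sets $P_t$, $N_t$, $B_t$ of iteration $k+t$, and the sets of donors and receivers of $z^{k+t}$, are eventually independent of $k$.

Write $z_t=z^{k+t}$. Statements about $z_t$ are meant for all large $k$ in the subsequence, which we refine when needed.

Let $G_t$ be the gradient at $X_t$, and put

$$
d_t=X_{t+1}-X_t,\qquad p_t=\min_{P_t}G_t,\qquad n_t=\max_{N_t}G_t.
$$

Let $\mathcal F_t$ be the set of feasible points that agree with $X_t$ outside $B_t$. Then $X_{t+1}\in\mathcal F_t$ and $f(X_t)=f_\infty$. By (3), for $i\notin B_t$,

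$$
G_{t,i}>p_t\ \Rightarrow\ z_{t,i}=X_{t,i}=a_i,\qquad G_{t,i}<n_t\ \Rightarrow\ z_{t,i}=X_{t,i}=b_i. \tag{5}
$$

**Lemma II.1** *Suppose that $z_{t+1}$ has a multiplier on $B_t$, possibly after a vector tending to zero is added to its gradient. If $Kd_t$ is constant on $B_t$ and $G_t^Td_t=0$, then there is a number $\lambda_t$ such that, for $i\in B_t$,*

$$
G_{t,i}>\lambda_t\ \Rightarrow\ X_{t,i}=z_{t+1,i}=a_i,\qquad G_{t,i}<\lambda_t\ \Rightarrow\ X_{t,i}=z_{t+1,i}=b_i. \tag{6}
$$

*Proof:* The multipliers can be chosen bounded, so we may assume that they tend to some $\lambda'$. If $G_{t+1,i}>\lambda'$, then $z_{t+1,i}=X_{t+1,i}=a_i$. If $G_{t+1,i}<\lambda'$, then both equal $b_i$.

Since $G_{t+1}-G_t=Kd_t$ is constant on $B_t$, there is $\lambda_t$ with $G_{t,i}-\lambda_t=G_{t+1,i}-\lambda'$ on $B_t$. Hence every term of

$$
\sum_{i\in B_t}(G_{t,i}-\lambda_t)(X_{t,i}-X_{t+1,i})=-G_t^Td_t=0
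$$

is nonnegative, and so vanishes. This gives (6). ■

Call step $t$ *shielded* if (6) holds with $\lambda_t<p_t$ or with $\lambda_t>n_t$. In such a step one half of the working set is filled by variables that are almost at a bound.

**Lemma II.2**

*(a) A shielded step does not increase the number of free variables, and it decreases that number if $d_t\ne0$.*

*(b) A run of consecutive shielded steps with the same $G_t$ has fewer than $3^l$ steps.*

*Proof:* By symmetry consider a step with $\lambda_t<p_t$. By (6), each $i\in P_t$ is a donor of $z_t$ that tends to $a_i$. It is therefore free in $z_t$, and it equals $a_i$ in $z_{t+1}$. Thus $B_t$ has at least $|P_t|$ free variables before the step and at most $|N_t|=|P_t|$ after it.

If $d_t\ne0$, it has a negative entry, whose index must lie in $N_t$. That receiver is also free in $z_t$. This proves (a).

For (b), let $G$ be the common gradient, take $c>\max_i|G_i|$, and define

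$$
\Psi(z)=\sum_{i\text{ donor}}(c+G_i)+\sum_{i\text{ receiver}}(c-G_i).
$$

All indices of $B_t$ are receivers before the step, so the second sum does not increase. The first sum loses $|P_t|$ terms with $G_i\ge p_t$. By (6) it gains at most $|N_t|$ terms, each with $G_i\le\lambda_t<p_t$. So $\Psi$ strictly decreases. It depends only on which variables are at which bounds, and hence takes at most $3^l$ values. ■

### B. Convex sub-problems

A sub-problem is *convex* if $d^TKd\ge0$ for all $d$ supported on $B$ with $e^Td=0$. A convex sub-problem can have flat directions. When $K$ is indefinite, a move along one of them can change the gradient outside $B$ by a large amount without changing $f$. So neither the iterates nor the gradients are known to make small steps. The next proof uses an exact first-order comparison instead.

**Theorem II.3** *Let $K$ be symmetric, let $\tau>0$, and let the working sets satisfy (3). Let $z^{k+1}$ be any minimizer of $f(z)+\frac{\tau_k}{2}\|z-z^k\|^2$ over the feasible set of the sub-problem, where $\tau_k\in\{0,\tau\}$. Suppose that the sub-problem is convex whenever $\tau_k=0$.*

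*Then $\Delta(z^k)\to0$. In particular, every positive tolerance is met and every limit point is a KKT point.*

Taking all $\tau_k=0$ gives the unmodified method. The theorem also shows that the proximal term of [7] is needed only in the iterations with a nonconvex sub-problem.

*Proof:* Suppose that $\Delta(z^k)\ge\epsilon>0$ for infinitely many $k$. Apply Section II-A to these $k$, arranging also that each $\tau_{k+t}$ is eventually independent of $k$. We first check that Lemma II.1 applies to every step.

**Case 1** $\tau_{k+t}=\tau$. The decrease of $f$ is at least $\frac\tau2\|z_{t+1}-z_t\|^2$. Hence $d_t=0$, and the gradient of the proximal term tends to zero.

**Case 2** $\tau_{k+t}=0$. As a limit of KKT points, $X_{t+1}$ is a KKT point of $f$ on $\mathcal F_t$. By convexity it is a minimizer, and so is $X_t$, which has the same value. Thus $f$ is constant on the segment between them, and

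$$
G_t^Td_t=G_{t+1}^Td_t=d_t^TKd_t=0.
$$

By convexity again, $Kd_t$ is orthogonal to every zero-sum vector supported on $B_t$. So it is constant on $B_t$.

We therefore have (6) for all $t$. Call step $t$ *open* if $p_t\le\lambda_t\le n_t$. Any other step is shielded. By Lemma II.2(a), a run of shielded steps contains at most $l$ steps with $d_t\neq0$. Between those steps $G_t$ is constant, so Lemma II.2(b) bounds the length of the run. Hence there are open steps $t_0<0<t_1$.

Put

$$
\xi_t=z_t-X_t,\qquad E_t=G_t^T\xi_t,\qquad c_t=\sum_{i\in B_t}(G_{t,i}-\lambda_t)\xi_{t,i}.
$$

By (6), every term of $c_t$ is nonnegative. We claim that

$$
E_{t+1}\le E_t-c_t. \tag{7}
$$

Indeed,

$$
E_{t+1}-E_t=G_t^T(\xi_{t+1}-\xi_t)+d_t^TK\xi_{t+1}.
$$

The vector $\xi_{t+1}-\xi_t$ is supported on $B_t$ and has zero sum. Moreover, $\xi_{t+1,i}=0$ for each $i\in B_t$ with $G_{t,i}\ne\lambda_t$. So the first term equals $-c_t$.

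The second term vanishes in Case 1. In Case 2 it equals $d_t^Tg(z_{t+1})$, because $G_{t+1}^Td_t=0$. The direction $-d_t$ is feasible at $X_{t+1}$, and hence also at the nearby point $z_{t+1}$. Optimality of $z_{t+1}$ gives $d_t^Tg(z_{t+1})\le0$. This proves (7).

At an open step, (5) gives $\xi_{t,i}=0$ for every $i\notin B_t$ with $G_{t,i}\ne\lambda_t$. Since $e^T\xi_t=0$, we get $E_t=c_t$. Consequently $E_{t_0+1}\le0$ by (7), and $E_{t_1}\ge0$.

Finally, $B_0$ contains a donor $i$ and a receiver $j$ of $z_0$ with $G_{0,i}-G_{0,j}\ge\epsilon$. Either $G_{0,i}>\lambda_0$ and then $\xi_{0,i}>0$, or $G_{0,j}<\lambda_0$ and then $\xi_{0,j}<0$. In both cases $c_0>0$. For one sufficiently large $k$, summing (7) now gives

$$
0\le E_{t_1}\le E_{t_0+1}-c_0<0,
$$

a contradiction. The assertion about limit points follows because $\Delta$ is lower semicontinuous. ■

### C. Local solutions of nonconvex sub-problems

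A nonconvex sub-problem is normally solved only locally. We say that the method uses *local descent* if the following conditions hold.

**(L1)** $z^{k+1}$ is a KKT point of the sub-problem.

**(L2)** $z^k$ and $z^{k+1}$ lie in the same connected component of the set of feasible points $z$ of the sub-problem with $f(z)\le f(z^k)$.

**(L3)** For a fixed $\sigma>0$ we have $f(z^k)-f(z^{k+1})\ge\sigma\delta_k^2$, where

$$
\delta_k=\max_{i,j\in B}\ \min\{g_i(z^k)-g_j(z^k),\ z_i^k-a_i,\ b_j-z_j^k\}.
$$

Condition (L3) asks for no more than one two-variable step achieves. To see this, let $\eta\ge1$ bound all the numbers $K_{ii}+K_{jj}-2K_{ij}$. Moving the amount $\delta_k/\eta$ from $i$ to $j$, for a maximizing pair, decreases $f$ monotonically by at least $\delta_k^2/(2\eta)$. Any solver that takes this step and then descends continuously to a KKT point satisfies (L1)-(L3). So does minimization over the component in (L2). In particular, the three conditions can always be met.

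**Theorem II.4** *Suppose that $K_{II}$ is positive definite whenever $|I|\le m$, or that $K_{II}$ is positive semidefinite whenever $|I|\le m+1$. If the working sets satisfy (3) and the method uses local descent, then every limit point is a KKT point.*

*Proof:* Either hypothesis implies that, for $d$ supported on at most $m$ indices,

$$
d^TKd\ge0,\qquad\text{and}\qquad d^TKd=0\ \Rightarrow\ Kd=0. \tag{8}
$$

Under the second hypothesis, this follows by adjoining one index at a time to the support of $d$.

Apply Section II-A to a subsequence converging to a given limit point $X_0$. By (L3), no $X_t$ has a violating pair in $B_t$, so $X_t$ has a multiplier on $B_t$.

**Case 1** Some such multiplier lies in $[p_t,n_t]$. By (5), $X_t$ is then a KKT point of (1).

**Case 2** No such multiplier lies in $[p_t,n_t]$. Take a multiplier $\lambda$. By symmetry we may assume $\lambda<p_t$. Put

$$
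I=\{i\in B_t: G_{t,i}=\lambda\}\subseteq N_t,\qquad J=B_t\setminus I,
$$

$$
Z=\{X_t+d\in\mathcal F_t:\ d\text{ is supported on }I,\ Kd=0\}.
$$

On the compact set $Z$ the gradient is $G_t$ and the value is $f_\infty$. For $Y\in Z$ and $Y+h\in\mathcal F_t$,

$$
\begin{aligned}
f(Y+h)-f_\infty&=\sum_{i\in J}|G_{t,i}-\lambda|\,|h_i|+\tfrac12h^TKh\\
&\ge(c-c'\|h\|)\,\|h_J\|+\tfrac12h_I^TK_{II}h_I,
\end{aligned}
$$

with constants $c,c'>0$. By (8), there is $r_0>0$ such that $f>f_\infty$ at every point of $\mathcal F_t$ whose distance from $Z$ lies in $(0,r_0]$.

Suppose that $X_{t+1}\notin Z$, and choose $0<r<\min\{r_0,\operatorname{dist}(X_{t+1},Z)\}$. The component in (L2) contains a point at distance exactly $r$ from $Z$. A limit of these points lies in $\mathcal F_t$ and has $f\le f_\infty$, which is impossible.

Hence $X_{t+1}\in Z$, so $G_{t+1}=G_t$ and $G_t^Td_t=0$. Lemma II.1 now gives (6). Its $\lambda_t$ is a multiplier of $X_t$ on $B_t$ and thus lies outside $[p_t,n_t]$. The step is therefore shielded.

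By Lemma II.2(b), there is a first $t\ge0$ at which Case 1 holds. For this $t$ we have $G_t=G_0$ and $G_0^TX_t=G_0^TX_0$. The KKT point $X_t$ minimizes $G_0^Tz$ over the feasible set. So does $X_0$, which is therefore a KKT point. ■

### D. A cycle of non-stationary points

Fix $m\ge3$. We first build a quadratic $F$ on the set $\{\zeta\in[-1,1]^{9m}:e^T\zeta=0\}$, and in Section II-E we place it inside a problem of the form (1).

Divide the variables into nine groups of size $m$: the groups $R_0,R_1,R_2$, indexed modulo 3, and $T_0,\dots,T_5$, indexed modulo 6. Write $\zeta_{R_h}=(s_h,v_h)$ with $s_h\in\mathbb R$ and $v_h\in\mathbb R^{m-1}$. Subscripts of $s$ are always read modulo 3. Define

$$
w_h=v_h+\frac{s_h}{m-1}e,\qquad \mu_h=e^Tw_h,\qquad \beta_h=w_{h,1}-w_{h,2},
$$

$$
u_j=\zeta_{T_j}+(-1)^je,\qquad L_j=(-1)^j-4s_j-2s_{j+1}-3s_{j+2}.
$$

We use $(s,w,u)$ as coordinates. Note that $\mu_h$ is the sum of the variables in $R_h$. For $0<\rho\le1/2$ put

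$$
\Lambda=\frac{2(1-\rho)}{\rho^2},\qquad M=\frac{m(\rho^{-3}-1)}{m-1}\Lambda>\Lambda,
$$

$$
\begin{aligned}
F={}&\sum_{h=0}^2\Big[\tfrac\Lambda2\|w_h\|^2+\mu_h(s_{h+2}-s_{h+1})-\tfrac12\beta_h(s_{h+1}+s_{h+2})-\beta_h\beta_{h+1}\Big]\\
&+\sum_{j=0}^5\Big[\tfrac M2\|u_j\|^2+L_j\,e^Tu_j\Big].
\end{aligned} \tag{9}
$$

Consider the Hessian of $F$ in the variables $\zeta$. Its block on $T_j$ is $M$ times the identity. Its block on $R_h$ is $\Lambda$ times a fixed positive semidefinite matrix, whose null space is spanned by $(1,-e/(m-1))$. This vector has no zero entry, so all proper principal submatrices of that block are positive definite. The blocks between different groups do not depend on $\rho$.

We can therefore fix $\rho$ so small that the following holds.

**(H)** Every principal submatrix of the Hessian of order at most $m$ is positive definite, except for the three on $R_0,R_1,R_2$, which are positive semidefinite.

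Let $S$ move the entries of $R_h$ to $R_{h+1}$ and those of $T_j$ to $T_{j+1}$, and then change all signs. It preserves $F$ and the feasible set, and $S^6$ is the identity. It negates the permuted gradient and exchanges donors with receivers. Hence the method commutes with $S$.

Put $\kappa=\rho/(100m)$. For $\varepsilon\ge0$ define the point $\zeta(\varepsilon)$ by

$$
s=(-1,1,-1),\qquad \beta=(-1,\rho,-\rho^2)\,\varepsilon,\qquad u_j=(-1)^j\kappa\rho^j\varepsilon\,e\quad(0\le j\le5),
$$

$$
\mu_h=-e^T(u_h+u_{h+3}),\qquad w_h=\frac{\mu_h}{m-1}e+\frac{\beta_h}{2}(e_1-e_2),
$$

where $e_1,e_2$ are coordinate vectors. Its entries sum to zero. For small $\varepsilon>0$ it is feasible, and all variables except $s_0,s_1,s_2$ are free.

**Lemma II.5** *For all sufficiently small $\varepsilon>0$, the working set at $\zeta(\varepsilon)$ is uniquely $T_0\cup R_0$. The sub-problem has exactly one KKT point, namely $S\zeta(\rho\varepsilon)$.*

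*Proof:* By (9), the entries of $\nabla_\zeta F$ at $\zeta(0)$ are as follows.

| Group | $T_0$ | $T_1$ | $T_2$ | $T_3$ | $T_4$ | $T_5$ | $R_0$ | $R_1$ | $R_2$ |
|---|---|---|---|---|---|---|---|---|---|
| Gradient | $6$ | $0$ | $4$ | $4$ | $2$ | $2$ | $-2$ | $0$ or $\pm1$ | $2$ |

For small $\varepsilon>0$, the $m$ largest entries are thus on the donors $T_0$, and the $m$ smallest are on the receivers $R_0$.

The variables of the sub-problem are $(s_0,w_0,u_0)$. They are subject to the box constraints, which include $u_0\ge0$, and to

$$
e^Tw_0+e^Tu_0=-e^Tu_3=m\kappa\rho^3\varepsilon. \tag{10}
$$

Using (10) and $(s_1,s_2)=(1,-1)$, the objective is, up to a constant,

$$
\tfrac\Lambda2\|w_0\|^2+\tfrac M2\|u_0\|^2-\rho(1-\rho)\varepsilon\,\beta_0+4(1-s_0)\,e^Tu_0+\gamma s_0, \tag{11}
$$

where

$$
\gamma=-\tfrac12(\beta_1+\beta_2)+\mu_1-\mu_2+\sum_{j=1}^5\frac{\partial L_j}{\partial s_0}\,e^Tu_j
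\le-\tfrac12\rho(1-\rho)\varepsilon+24m\kappa\varepsilon<0.
$$

Take any KKT point. For fixed $s_0$, (11) is strictly convex in $(w_0,u_0)$. So $(w_0,u_0)$ is the minimizer for that value of $s_0$. Compare it with the feasible choice $u_0=0$, $w_0=m\kappa\rho^3\varepsilon\, e/(m-1)$. Since $4(1-s_0)e^Tu_0\ge0$, we obtain $w_0,u_0=O(\varepsilon)$, uniformly in $s_0$.

The entries of $v_0$ then have absolute value at most $1/2+O(\varepsilon)$, so they are free. Increasing $s_0$ with $(w_0,u_0)$ fixed is therefore feasible unless $s_0=1$. The derivative in that direction is $\gamma-4e^Tu_0<0$. Hence $s_0=1$.

For $s_0=1$, the minimizer of (11) under (10) alone has $u_0=\theta e$ and $w_0=\mu_0e/(m-1)+\beta_0(e_1-e_2)/2$, where

$$
\beta_0=\frac{2\rho(1-\rho)\varepsilon}{\Lambda},\qquad M\theta=\frac{\Lambda\mu_0}{m-1},\qquad \mu_0=m(\kappa\rho^3\varepsilon-\theta).
$$

Our choices of $\Lambda$ and $M$ give $\beta_0=\rho^3\varepsilon$ and $\theta=\kappa\rho^6\varepsilon$. This point satisfies the box constraints, so it is the only possible KKT point. A KKT point exists by compactness.

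The new iterate has

$$
s=(1,1,-1),\qquad \beta=(\rho^3,\rho,-\rho^2)\,\varepsilon,\qquad u_0=\kappa\rho^6\varepsilon\,e,
$$

with $u_1,\dots,u_5$ unchanged and still $\mu_h=-e^T(u_h+u_{h+3})$. This is $S\zeta(\rho\varepsilon)$. ■

By induction, the iterates from $\zeta(\varepsilon)$ are

$$
S^k\zeta(\rho^k\varepsilon),\qquad k=0,1,2,\dots \tag{12}
$$

Their violation tends to $8$, and their limit points are the six points $S^k\zeta(0)$. At $\zeta(0)$ the variables of $T_3$ are donors with gradient $4$, and those of $R_0$ are receivers with gradient $-2$. So every limit point has violation at least $6$.

The example escapes Lemma II.2 because the move of $s_0$ lowers the gradient on $T_0$ to the level of $R_0$. The variables of $T_0$ therefore shrink but stay off their bound. Six iterations later they again take all the donor positions.

### E. The counterexample

**Theorem II.6** *For every even $q=2m\ge6$ there is a problem (1) with $l=20q$ and $C=2$ that has the following properties.*

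*(a) All principal submatrices of $Q$ of order less than $m$ are positive definite, and all those of order $m$ are positive semidefinite.*

*(b) Start SVM$^{light}$ at $\alpha=0$ and break the ties of the first iteration by index. Then every later working set is uniquely determined, and every sub-problem has exactly one KKT point.*

*(c) The violation is at least $2$ at every iteration. There are exactly six limit points, and each has violation at least $6$.*

*Proof:* We add variables that steer the method to $\zeta(\varepsilon)$ and then never move again. Fix $\varepsilon>0$ so small that Lemma II.5 holds for all positive values up to $\varepsilon$, and the gradients along (12) are within $1/2$ of their values at the corresponding limit points. In this proof $\nabla f$ is taken with respect to $\alpha$.

**Step 1: the variables.** Give the $9m$ *main* variables the label $+1$, put $\alpha=\zeta+e$ on them, and let their block of $Q$ be the Hessian of $F$. Their target is $\alpha^*=\zeta(\varepsilon)+e$. List the nine groups as $H_1,\dots,H_9$.

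For each $i$ add a set $D_i$ of $m$ variables with label $-1$. Their common target $\omega_i\in(0,2)$ is the mean of $\alpha^*$ on $H_i$. Then $y^T\alpha^*$ vanishes on $J_i=H_i\cup D_i$. Let $Q_{D_iD_i}$ be $2W_i/\omega_i$ times the identity, with $W_i$ chosen below.

Finally add eleven *switches* $A_0,\dots,A_{10}$. A switch $A$ consists of $m$ variables of each label, with

$$
Q_{AA}=\Gamma\Big(\mathrm{Id}-\frac{ee^T}{q}\Big),\qquad Q_{ij}=Q_{ji}=\frac{h^A_j}{2q}\quad(i\in A,\ j\notin A).
$$

Here $\Gamma>0$ and the vectors $h^A$ are chosen below. All unspecified entries are zero.

As long as $\alpha_A$ is a multiple of $e$, all entries of $\nabla f$ on $A$ equal

$$
\varphi_A=-1+\frac1{2q}\sum_{j\notin A}h^A_j\alpha_j.
$$

If $\alpha_A=0$ and $\varphi_A<0$, the sub-problem on $A$ is convex and has the unique solution $\alpha_A=2e$. This step *raises* the switch and adds $h^A$ to the gradient outside it. None of this depends on $\Gamma$.

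**Step 2: the couplings.** Choose constants

$$
1\ll W_1\ll V_1\ll W_2\ll\dots\ll W_9\ll V_9\ll V_{10},
$$

each sufficiently large given the preceding ones. The constants in $O(\cdot)$ depend only on $F$, $m$ and $\varepsilon$. The intended working sets are

$$
A_0,\ J_1,\ A_1,\ J_2,\ \dots,\ J_9,\ A_9,\ A_{10}. \tag{13}
$$

Each switch is to be raised, and each $J_i$ moved to its target. Define the couplings along this intended run as follows.

- Choose $h^{A_{i-1}}$ on $J_i$ so that, after $A_{i-1}$ is raised, $\nabla f$ equals $-W_ie$ on $D_i$ and $-W_ie-Q_{H_iH_i}\alpha^*_{H_i}+r_i$ on $H_i$. Here $r_i$ has entry $1$ where $\alpha^*=0$, entry $-1$ where $\alpha^*=2$, and is zero elsewhere. This coupling is $-W_ie+O(1)$.
- Put $h^{A_i}=-V_ie$ on $J_i$ for $1\le i\le9$.
- Put $h^{A_9}=-V_{10}e$ on $A_{10}$, and symmetrically $h^{A_{10}}=-V_{10}e$ on $A_9$.
- Choose $h^{A_{10}}$ on each $J_i$ so that the final gradient is $\nabla F(\zeta(\varepsilon))$ on the main variables and zero on all $D_i$. This coupling is $V_ie+O(W_i)$.

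The sub-problem on $J_i$ is convex, and its target satisfies (2) with $\lambda=-W_i$. It has a flat direction only if $H_i$ is some $R_h$. That direction changes $s_h$, which is at a bound where $r_i\neq0$. So the target is the unique KKT point.

**Step 3: the run.** Number the variables so that $A_0$ is selected at $\alpha=0$, where the violation is $2$. Each later block of (13) is at zero when its turn comes, and it has $m$ variables of each label. It is the unique working set if its entries of $\nabla f$ are negative and exceed all other entries in magnitude. Variables at zero with a positive entry can be ignored in this comparison.

This condition holds at every turn.

- Before $J_i$, its entries are $-W_i+O(1)$. All others are $O(V_{i-1})$, where $V_0=1$.
- Before $A_i$ with $1\le i\le9$, its entries are at most $-V_i\omega_i/4$. All others are $O(W_i)$, except those of $A_{10}$, which are positive.
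- Before $A_{10}$, its entries are $-V_{10}+O(V_9)$. All others are $O(V_9)$.

So the method follows (13). At the end, $f$ agrees with $F$ up to a constant as a function of the main variables. The gradient on each $D_i$ is zero and does not depend on the main variables.

For all values of the main variables in $[0,2]$, we then have

$$
\varphi_{A_{i-1}}\le-W_i\omega_i/4+O(1)\quad(1\le i\le9),\qquad \varphi_{A_9},\ \varphi_{A_{10}}\le-V_{10}+O(V_9).
$$

All of these are below $-10$. Every switch variable is thus either a donor only, with $g_i<-10$, or a receiver only, with $g_i>10$. Along (12), the selected donors have $g_i>1$ and the selected receivers have $g_i<-1$. No added variable is ever selected again, and the main variables follow (12). This proves (b) and (c).

**Step 4: the principal submatrices.** Let $|I|\le m$. If $I$ contains no switch variable, (a) follows from (H) and the positive diagonal blocks on the $D_i$.

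Otherwise $I$ has at most $m-1$ indices outside the switches, and their submatrix is positive definite. Within each switch, the submatrix on at most $m$ indices has all eigenvalues at least $\Gamma/2$. The remaining entries do not depend on $\Gamma$. Taking a Schur complement shows that $Q_{II}$ is positive definite for large $\Gamma$. ■

Each sub-problem has only one KKT point, so this run is produced both by exact minimization and by local descent. Therefore, for $q\ge6$, convexity cannot be dropped from Theorem II.3, and neither order in Theorem II.4 can be lowered.

**Corollary II.7** *For every even $q\ge6$, properties (b) and (c) hold for some training vectors and some $C$ with the sigmoid kernel $\tanh(x_i^Tx_j)$.*

*Proof:* Take $K$ from Theorem II.6 and put $\eta_{ij}=K_{ii}+K_{jj}-2K_{ij}$. By (a), $\eta_{ij}>0$ for $i\neq j$. Fix $\nu>0$ with $\nu\eta_{ij}<2$ for all $i,j$, and put

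$$
K'_{ij}=1-\delta-\nu\eta_{ij}/2.
$$

Then $K'=\nu K+ce^T+ec^T$ for some vector $c$. Replace $C$ by $C/\nu$ and $z$ by $z/\nu$. On the feasible set this divides the objective by $\nu$ and changes the gradient only by a multiple of $e$. So the run is the same up to scaling, and the violations are unchanged.

As $\delta\downarrow0$, the diagonal entries of $(\operatorname{artanh}K'_{ij})$ tend to $+\infty$ while the other entries stay bounded. For small $\delta$ this matrix is positive definite, and hence is the Gram matrix of some vectors $x_i$. ■

## III. Conclusion

For indefinite kernels and $q\ge6$, assumption (4) can be weakened considerably but cannot be removed. With exact minimization, convexity of the sub-problems that occur is enough. With local descent, the exact orders that guarantee stationary limit points are $q/2$ for positive definiteness and $q/2+1$ for positive semidefiniteness. Adding a proximal term only to the nonconvex sub-problems, and minimizing exactly, makes the violation tend to zero for every symmetric kernel matrix.

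Three questions remain open. Our example needs $q\ge6$, and we do not know whether $q=4$ needs any assumption. The example uses exact relations among the entries of $Q$, and we do not know whether failure can occur on an open set of matrices. Finally, Theorem II.4 concerns limit points only. We do not know whether its hypotheses also force the discontinuous quantity $\Delta$ to become small.
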